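# Sharp Stability of Uniformization at a Smooth Sphere: Registering Equal-Area Genus-Zero Surfaces Without Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Genus-zero surfaces are often compared by mapping them conformally to the sphere and applying a transport distance, such as Linear Spherical Sliced Optimal Transport (LSSOT). The conformal map depends on infinitesimal geometry, so it is not clear that similar shapes receive similar representations. We prove that geodesic distances and total area control this map. Fix a smooth Riemannian sphere of unit area, the atlas. Let the second surface be any smooth or polyhedral sphere of unit area, with no bound on its curvature, diameter or mesh quality. Then every coupling with quadratic Gromov–Wasserstein distortion $\delta$ lies within $C\delta$ of a conformal map in root mean square. Every correspondence with Gromov–Hausdorff distortion $\delta$ lies uniformly within $C\sqrt\delta$ of one. Both exponents are optimal, and the area condition cannot be dropped. As a consequence, conformal mapping, rigid LSSOT alignment and one spherical transport problem give a Gromov–Wasserstein coupling with the atlas that is optimal up to a constant factor. The constants depend only on the atlas and are not explicit.

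## 1 Introduction

Much spherical data in medicine and computer vision comes from surfaces that are not round. A cortical surface, for example, is first mapped to $\mathbb S^2$ and then registered to an atlas. The uniformization theorem supplies a canonical map (Gu et al., 2004), and the image of the area measure represents the surface by a spherical distribution.

Optimal transport offers efficient ways to compare such distributions. Bonet et al. (2023) introduced the spherical sliced Wasserstein distance, whose metric property was proved by Quellmalz et al. (2023) on $\mathbb S^2$ and by Kaetsu et al. (2026) in higher dimensions. Liu et al. (2024) combined spherical slicing with linear circular optimal transport (Díaz Martín et al., 2023) to define LSSOT, which they applied to atlas-based registration and shape retrieval.

These guarantees concern distributions that are already on the sphere. The applications need a statement about the surfaces: *if a surface can be matched to the atlas with little distortion of geodesic distances, does the spherical pipeline find that matching?* The difficulty is that distances do not determine the conformal map stably. Modifications at a very small scale can turn the spherical representation into any prescribed smooth one while leaving all distances almost unchanged (Section 4). We show that the total area detects every such failure.

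Transport between conformal representations was proposed by Lipman and Daubechies (2011) and Su et al. (2015). Lipman, Puente and Daubechies (2011) deduced local near-isometries from closeness in their conformal distance, which is the opposite implication to ours. The stability estimates for uniformization that we know of assume control of the fine geometry:

- Klainerman and Szeftel (2019) treat almost round spheres with uniformly close metric tensors.
- Luo et al. (2021) treat regular triangulations of a smooth surface.
- The related convergence theorems of Reshetnyak (1993) and Hildebrandt et al. (2006) require, respectively, bounded integral curvature and meshes that are normal graphs over the limit.

Without such control, Ivanov (1998) proved lower semicontinuity of area under Gromov–Hausdorff convergence of surfaces of bounded genus. Ntalampekos and Romney (2023) obtained limits of conformal maps along polyhedral approximations of bounded area. These two works are the closest to our compactness step. They give no rate for the conformal map.

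**Contributions.** For a fixed smooth atlas and an arbitrary smooth or polyhedral genus-zero surface of the same area:

1. We prove a linear stability estimate for the conformal map in terms of Gromov–Wasserstein distortion.
2. We prove a uniform square-root estimate in terms of Gromov–Hausdorff distortion.
3. We deduce that conformal mapping and LSSOT alignment, followed by optimal transport, solve the Gromov–Wasserstein problem up to a factor depending only on the atlas.
4. We show that both exponents are optimal, that the area condition is needed, and that the converse estimate fails.

## 2 Background

### 2.1 Surfaces and Spherical Representations

A **surface** $N$ is a topological 2-sphere with either a smooth Riemannian metric or a polyhedral metric, obtained by gluing finitely many Euclidean triangles. Unless stated otherwise, **every surface has area one**. We write $d_N$ for its geodesic distance and $\nu$ for its area measure.

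The **atlas** $M$ is a fixed smooth surface, with metric $g$, distance $d$ and area measure $\mu$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $M$.

Conformal maps and Möbius maps may reverse orientation. A measure $\alpha\in\mathcal P(\mathbb S^2)$ is *centered* if $\int y\,d\alpha(y)=0$ in $\mathbb R^3$. We use two facts.

**(M1)** Every non-atomic $\alpha$ has a centered Möbius image $\Theta_\#\alpha$, and $\Theta$ is unique up to left composition with $O(3)$ (Hersch, 1970; Douady and Earle, 1986).

**(M2)** Suppose that $\alpha_n\to\alpha$ weakly, that $\alpha$ is non-atomic, and that $(\Theta_n)_\#\alpha_n$ is centered. Then a subsequence of $\Theta_n$ converges to a Möbius map that centers $\alpha$.

For (M2), a sequence of Möbius maps with no convergent subsequence has a subsequence that tends to a constant, locally uniformly off one point. The image measures would then tend to a Dirac mass, which is not centered.

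By uniformization and (M1), each surface has a conformal homeomorphism $\Phi_N:N\to\mathbb S^2$ for which
$$\mu_N:=(\Phi_N)_\#\nu$$
is centered. We call $\mu_N$ its **spherical representation**. On $\mathbb S^2$, $W_p$ is the Wasserstein distance for the chordal metric, and $\mathrm{Hel}^2(\alpha,\alpha')=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2$.

### 2.2 Intrinsic Distortion

For a coupling $\pi$ of $\mu$ and $\nu$, put
$$\mathrm{dis}(\pi):=\Big(\iint|d(x,x')-d_N(y,y')|^2\,d\pi(x,y)\,d\pi(x',y')\Big)^{1/2}.$$
The **Gromov–Wasserstein distance** is $GW(M,N):=\inf_\pi\mathrm{dis}(\pi)$ (Mémoli, 2011; we omit the factor $1/2$).

A **correspondence** is a set $\mathcal C\subset M\times N$ that projects onto both factors. Its distortion is the supremum of $|d(x,x')-d_N(y,y')|$ over $(x,y),(x',y')\in\mathcal C$. The Gromov–Hausdorff distance is half the infimum of these distortions.

### 2.3 Linear Spherical Sliced Optimal Transport

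For $\alpha\in\mathcal P(\mathbb R/\mathbb Z)$, let $q_\alpha$ be its quantile function, extended by $q_\alpha(t+1)=q_\alpha(t)+1$. We shift its argument so that $\int_0^1(q_\alpha(t)-t)\,dt=0$. Then
$$LCOT_2(\alpha,\alpha')^2:=\int_0^1|q_\alpha-q_{\alpha'}|_{\mathbb S^1}^2\,dt.$$
For $U$ in the Stiefel manifold $V_2(\mathbb R^3)$, let $P^U(x)=U^Tx/|U^Tx|\in\mathbb S^1\cong\mathbb R/\mathbb Z$. With $\sigma$ the uniform distribution on $V_2(\mathbb R^3)$,
$$LSSOT_2(\alpha,\alpha')^2:=\int LCOT_2(P^U_\#\alpha,P^U_\#\alpha')^2\,d\sigma(U).$$
The semicircle transform $\mathcal Rf(U,\zeta)$ is the arclength integral of $f$ over $\{P^U=\zeta\}$.

## 3 Method

We first state the two stability theorems and then apply them to registration. Complete proofs are in the Appendix.

### 3.1 Stability of the Conformal Map

**Theorem 3.1 (Gromov–Wasserstein stability).** *For every smooth unit-area atlas $M$ there is a constant $C$ with the following property. For every unit-area surface $N$ and every coupling $\pi$ of the area measures, some $R\in O(3)$ satisfies*
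$$\Big(\int|\Phi_M(x)-R\Phi_N(y)|^2\,d\pi(x,y)\Big)^{1/2}\le C\,\mathrm{dis}(\pi),\qquad \mathrm{Hel}^2(\mu_M,R_\#\mu_N)\le C\,\mathrm{dis}(\pi).$$
*In particular, $\min_{R\in O(3)}W_2(\mu_M,R_\#\mu_N)\le C\,GW(M,N)$.*

The Hellinger bound says that even the conformal factor, a derivative of $\Phi_N$, is controlled in $L^2$.

**Theorem 3.2 (Gromov–Hausdorff stability).** *For every smooth unit-area atlas $M$ there is a constant $C$ with the following property. For every unit-area surface $N$ and every correspondence $\mathcal C$ of distortion at most $\delta>0$, some $R\in O(3)$ satisfies*
$$\sup_{(x,y)\in\mathcal C}|\Phi_M(x)-R\Phi_N(y)|\le C\sqrt\delta,\qquad W_1(\mu_M,R_\#\mu_N)+\mathrm{Hel}^2(\mu_M,R_\#\mu_N)\le C\delta .$$

The proofs begin with a compactness argument, which shows that the error tends to zero with $\delta$ (Appendices A and B). We then compare the eikonal equations of the two metrics in common conformal coordinates. Their difference contains a nonnegative *defect*. Equality of areas makes the total defect $O(\delta)$, and its second angular harmonic controls the Cauchy–Riemann operator applied to the displacement (Appendices C and D).

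Subtracting eikonal equations goes back to Mukhometov (1977), and recovering positions from averaged distance functions is central to Burago and Ivanov (2010). The **new step** is to control all nonlinear terms by the positivity of the defect. No derivative of the metric of $N$ is ever used.

### 3.2 Registration to an Atlas

> **Algorithm 1 (Conformal LSSOT registration).**
> 1. Compute $\Phi_N$ and $\mu_N$.
> 2. Choose $R_*\in O(3)$ such that $LSSOT_2(\mu_M,(R_*)_\#\mu_N)$ is at most twice its infimum over $O(3)$.
> 3. Return the map $T_*=\Phi_M^{-1}\circ R_*\circ\Phi_N$. Also return the coupling $\pi_*$ of $M$ and $N$ induced by any $W_2$-optimal plan between $\mu_M$ and $(R_*)_\#\mu_N$.

The algorithm computes no geodesic distance on $N$ and solves no quadratic assignment problem.

**Theorem 3.3 (Near-optimal registration).** *For every smooth unit-area atlas $M$ there is a constant $C$ such that, for every unit-area surface $N$,*
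$$GW(M,N)\le \mathrm{dis}(\pi_*)\le C\,GW(M,N).$$
*Moreover, for every coupling $\pi$ of the area measures there is an isometry $\iota$ of $M$ with*
$$\Big(\int d(\iota x,T_*y)^2\,d\pi(x,y)\Big)^{1/2}\le C\,\mathrm{dis}(\pi).$$

Thus the single map $T_*$ approximates all low-distortion matchings, up to the symmetries of the atlas.

## 4 Examples

We identify $M$ with $\mathbb S^2$ through $\Phi_M$.

### 4.1 The Linear Rate Is Optimal

Let $\Pi_k$ be the projection onto spherical harmonics of degree $k$. Choose a harmonic $Y\neq0$ of degree two such that $\Pi_2\mu$ is a nonnegative multiple of $Y$. For small $t>0$, let $\nu_t=\mu+tY\,dy$, where $dy$ is round area, and let $N_t$ carry the metric $(d\nu_t/d\mu)\,g$. Then $N_t$ has unit area and spherical representation $\nu_t$.

We have $d_{N_t}=d+O(t)$, and Moser's (1965) flow gives $W_2(\mu,\nu_t)=O(t)$. So the Gromov–Wasserstein and Gromov–Hausdorff distances are both $O(t)$.

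The functional $\alpha\mapsto\|\Pi_2\alpha\|$ is $O(3)$-invariant and Lipschitz for $W_1$. It increases by $t\|Y\|$ from $\mu$ to $\nu_t$. Hence $\min_RW_1(\mu,R_\#\nu_t)\gtrsim t$.

### 4.2 Surfaces with Thin Roads

The remaining examples use a standard construction.

**Lemma 4.1.** *Let $g_1\le g_2$ be smooth metrics on $\mathbb S^2$, of any area. There are smooth metrics $h_n$ whose distances converge uniformly to that of $g_1$, whose area densities converge in $L^1$ to that of $g_2$, and whose centered conformal maps converge uniformly to a centered conformal map of $g_2$.*

*Proof.* Join all pairs of points of a finite $1/n$-net by minimizing $g_1$-geodesics. Choose $g_1\le h_n\le g_2$, equal to $g_1$ on these curves and to $g_2$ outside a set of measure $2^{-n}$. The first two claims follow.

Also $h_n\to g_2$ almost everywhere. Quasiconformal maps normalized at three points converge uniformly if their dilatations are uniformly bounded and their Beltrami coefficients converge almost everywhere (Ahlfors and Bers, 1960). Now apply (M2) and pass to a subsequence. ∎

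**The area condition is needed.** Let $\alpha$ be any centered probability measure with a smooth positive density. By Moser's theorem, $\alpha=\psi_\#\mu$ for a diffeomorphism $\psi$ with Jacobian $J_\psi>0$. Take $g_1=g$ and $g_2=A\,\psi^*g/J_\psi$, with a constant $A$ so large that $g_2\ge g$. The area measure of $g_2$ is $A\mu$. With normalized measures, the surfaces $h_n$ converge to $M$ in both intrinsic distances. Yet their spherical representations converge to $\alpha$, up to $O(3)$.

**The square root is optimal.** Rescale a fixed diffeomorphism to obtain $\psi_r$, supported in a disc of radius $r$, uniformly bi-Lipschitz, and moving some point by $\gtrsim r$. Take $g_1=g$ and $g_2=a\,\psi_r^*g\ge g$, where $a$ is uniformly bounded and equals $1$ outside the doubled disc.

The area of $g_2$ is $1+O(r^2)$. So for large $n$, after rescaling $h_n$ to unit area, the identity correspondence has distortion $O(r^2)$. The limiting conformal map is $\Theta\circ\psi_r$ for a Möbius map $\Theta$.

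Suppose that $R\Theta\psi_r$ were uniformly within $o(r)$ of the identity. Then the Möbius map $R\Theta$ would be within $o(r)$ of the identity on a fixed open set, and hence everywhere. This contradicts the choice of $\psi_r$.

**There is no converse.** Take $g_1=g/4$ and $g_2=g$, and rescale $h_n$ to a unit-area surface $N_n$. Up to $O(3)$, the representations converge to $\mu_M$ in $W_2$, and by Lemma E.1 in LSSOT. However,
$$\liminf_n GW(M,N_n)\ge\tfrac12\|d\|_{L^2(\mu\otimes\mu)}>0.$$
In this generality the spherical representation finds a nearly optimal matching, but its transport distance does not estimate the value of $GW$.

## 5 Limitations and Future Work

The atlas must be smooth, and the constants come partly from compactness. The theorems concern exact conformal maps and exact LSSOT. They do not cover discretization errors or the inflation-based spherical maps used in the cortical experiments of Liu et al. (2024). Explicit constants, nonsmooth convex atlases and surfaces of higher genus are natural next questions.

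## 6 Conclusion

Among genus-zero surfaces of a given area, uniformization is stable at every smooth surface, with sharp rates in the Gromov–Wasserstein and Gromov–Hausdorff senses. This gives conformal spherical registration to a smooth atlas an intrinsic guarantee that does not deteriorate as the moving surface becomes more folded.

## References

- L. Ahlfors, L. Bers (1960). Riemann's mapping theorem for variable metrics. *Ann. of Math.* 72.
- C. Bonet et al. (2023). Spherical sliced-Wasserstein. *ICLR*.
- D. Burago, S. Ivanov (2010). Boundary rigidity and filling volume minimality of metrics close to a flat one. *Ann. of Math.* 171.
- R. Díaz Martín et al. (2023). LCOT: Linear circular optimal transport. arXiv:2310.06002.
- A. Douady, C. Earle (1986). Conformally natural extension of homeomorphisms of the circle. *Acta Math.* 157.
- X. Gu, Y. Wang, T. Chan, P. Thompson, S.-T. Yau (2004). Genus zero surface conformal mapping and its application to brain surface mapping. *IEEE Trans. Med. Imaging* 23.
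- P. Hajłasz (1993). Change of variables formula under minimal assumptions. *Colloq. Math.* 64.
- J. Hersch (1970). Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris* 270.
- K. Hildebrandt, K. Polthier, M. Wardetzky (2006). On the convergence of metric and geometric properties of polyhedral surfaces. *Geom. Dedicata* 123.
- S. Ivanov (1998). Gromov–Hausdorff convergence and volumes of manifolds. *St. Petersburg Math. J.* 9.
- K. Kaetsu, N. Isobe, M. Imaizumi (2026). Circularly sliced transport couplings for Riemannian flow matching. arXiv:2612.01362.
- S. Klainerman, J. Szeftel (2019). Effective results on uniformization and intrinsic GCM spheres in perturbations of Kerr. arXiv:1912.12195.
- Y. Lipman, I. Daubechies (2011). Conformal Wasserstein distances: comparing surfaces in polynomial time. arXiv:1103.4408.
- Y. Lipman, J. Puente, I. Daubechies (2011). Conformal Wasserstein distance: II. Computational aspects and extensions. arXiv:1103.4681.
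- X. Liu et al. (2024). Linear spherical sliced optimal transport: A fast metric for comparing spherical data. arXiv:2411.06055.
- Y. Luo, T. Wu, X. Zhu (2021). The convergence of discrete uniformizations for genus zero surfaces. arXiv:2110.08208.
- J. Malý, O. Martio (1995). Lusin's condition (N) and mappings of the class $W^{1,n}$. *J. Reine Angew. Math.* 458.
- F. Mémoli (2011). Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11.
- J. Moser (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120.
- R. Mukhometov (1977). The reconstruction problem of a two-dimensional Riemannian metric, and integral geometry. *Dokl. Akad. Nauk SSSR* 232.
- D. Ntalampekos, M. Romney (2023). Polyhedral approximation of metric surfaces and applications to uniformization. *Duke Math. J.* 172.
- M. Quellmalz, R. Beinert, G. Steidl (2023). Sliced optimal transport on the sphere. *Inverse Problems* 39.
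- Yu. Reshetnyak (1993). Two-dimensional manifolds of bounded curvature. In *Geometry IV*, Springer.
- Z. Su et al. (2015). Optimal mass transport for shape matching and comparison. *IEEE Trans. Pattern Anal. Mach. Intell.* 37.

## A Averaged Distance Functions

### A.1 Notation

We identify $M$ with $\mathbb S^2$ through $\Phi_M$. Then $\mu=\mu_M$ is centered, and $d(x,y)$ is comparable to $|x-y|$. Gradients, inner products $\langle\cdot,\cdot\rangle$, discs $B(y,r)$, Sobolev spaces and the norms $\|\cdot\|_p$ refer to $g$ and $\mu$. Tangent vectors are also regarded as vectors in $\mathbb R^3$.

Fix $\ell>0$ with $3\ell$ below the injectivity radius of $M$. Write $d_x=d(x,\cdot)$ and
$$[u]:=\inf_{c\in\mathbb R}\|u-c\|_1 .$$
If $p=\exp_y(t\theta)$, where $\theta$ is a unit vector and $\ell\le t\le2\ell$, Taylor's formula gives
$$d_x(p)-d_y(p)=-\langle v,\theta\rangle+O(|x-y|^2).\tag{1}$$
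Here $v$ is the projection of $x-y$ onto $T_y\mathbb S^2$, so $|x-y-v|=|x-y|^2/2$.

Any conformal homeomorphism $N\to\mathbb S^2$ identifies the metric of $N$ with $\rho g$. The function $\rho$ is smooth and positive off finitely many vertices, and $\nu=\rho\mu$.

The following notion covers both couplings and correspondences.

**Definition A.1.** Let $\pi\in\mathcal P(M\times N)$ have first marginal $\mu$ and a non-atomic second marginal $\nu'$. For $z=(x,y)$ put
$$\varepsilon(z)^2:=\int|d(x,x')-d_N(y,y')|^2\,d\pi(x',y').$$
We call $\pi$ a **$\delta$-matching** if $\int\varepsilon^2\,d\pi\le\delta^2$ and $\int\min_x\varepsilon(x,y)^2\,d\nu(y)\le\delta^2$.

A coupling with $\mathrm{dis}(\pi)\le\delta$ is a $\delta$-matching with $\nu'=\nu$.

Disintegrate a matching as $\pi=\mu(dp)\,\pi_p(dy')$, and define
$$b_y(p)=b(y,p):=\int d_N(y,y')\,\pi_p(dy').$$
Each $b(\cdot,p)$ is $1$-Lipschitz for $d_N$, so it belongs to $H^1$. This Lipschitz bound and Jensen's inequality give
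$$|\nabla_yb|^2\le\rho\ \text{ a.e.},\qquad \|b_y-d_x\|_1\le\varepsilon(x,y)\ \text{ for all }x,y.\tag{2}$$

### A.2 Two Geometric Lemmas

**Lemma A.2.** *(i) If $x_1\ne x_2$, every level set of $d_{x_1}-d_{x_2}$ is $\mu$-null. (ii) For all $x_1,x_2$, we have $d(x_1,x_2)\lesssim[d_{x_1}-d_{x_2}]$.*

*Proof.* At almost every point $p$ of a level set, both functions are smooth and have the same gradient. Then $x_1$ and $x_2$ lie on one minimizing geodesic from $p$. The minimizing segment between $x_1$ and $x_2$ is therefore unique, and $p$ lies on its extension, which is a null set. This proves (i).

Away from the diagonal, (ii) follows from (i) and compactness. Near the diagonal it follows from (1), because the average of $|\langle v,\theta\rangle+c|$ over $\theta$ is $\gtrsim|v|$ for every $c$. ∎

The next lemma is a length–area argument. It uses that a circle separates the sphere.

**Lemma A.3.** *Let $\pi$ be a $\delta$-matching, let $B_r=B(y_0,r)$ with $r\le\ell$, and put $L=r^{-1}\int_{B_{2r}}\sqrt\rho\,d\mu$. Let $y_1,y_2\in B_r$.*

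*(i) There is $c\in\mathbb R$ such that $|d_N(y_1,y')-d_N(y_2,y')-c|\le L$ for all $y'\notin B_{2r}$.*

*(ii) If $\nu'(B_{2r})\le1/2$, then $[b_{y_1}-b_{y_2}]\lesssim L+\nu'(B_{2r})+\delta$.*

*Proof.* By the coarea formula, some circle $\Gamma=\partial B_t$ with $r<t<2r$ avoids the vertices and has $N$-length at most $L$. Put $h=d_N(\cdot,\Gamma)$ and $c=h(y_1)-h(y_2)$. For every $y'$,
$$h(y_i)-h(y')\le d_N(y_i,y')\le h(y_i)+h(y')+L .$$
If $y'\notin B_t$, every path from $y_i$ to $y'$ meets $\Gamma$, and the lower bound improves to $h(y_i)+h(y')$. This proves (i).

If $y'\in B_t$, the expression in (i) is at most $L+2h(y')$. Moreover $h(y')\le d_N(y',y'')$ for every $y''\notin B_{2r}$. Averaging over these $y''$ gives $h(y')\le2(\operatorname{diam}M+\varepsilon(x',y'))$ for every $x'$. Integration against $\pi$ proves (ii). ∎

## B Qualitative Stability

**Proposition B.1.** *Let $\pi_n$ be $\delta_n$-matchings between $M$ and surfaces $N_n$, with $\delta_n\to0$. Along a subsequence, some $R\in O(3)$ satisfies $R_\#\mu_{N_n}\to\mu$ weakly and*
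$$\sup\big\{|x-R\Phi_{N_n}(y)|:\ \varepsilon_n(x,y)\le\sqrt{\delta_n}\big\}\to0 .$$

*Proof.* For now, identify $N_n$ with $\mathbb S^2$ by a conformal map that centers $\nu'_n$. Pass to a subsequence such that $\pi_n,\nu'_n,\nu_n$ converge weakly to $\pi_\infty,\nu'_\infty,\nu_\infty$, and $\sqrt{\rho_n}\rightharpoonup\lambda$ in $L^2$. Then $\int\lambda^2d\mu\le1$, and $\lambda=0$ almost everywhere off $\operatorname{supp}\nu_\infty$.

Since $\int\varepsilon_n^2\,d\pi_n\to0$, every point of $\operatorname{supp}\pi_\infty$ is a limit of points $z_n$ with $\varepsilon_n(z_n)\to0$.

**Step 1: $\nu'_\infty$ has no atoms.** Suppose that $y_0$ is an atom. Since $\mu$ has none, there are $x_1\neq x_2$ with $(x_i,y_0)\in\operatorname{supp}\pi_\infty$. Approximate these two points as above, apply Lemma A.3(i), and integrate against $\pi_n$. The constant $c$ may then be truncated to $[-\operatorname{diam}M,\operatorname{diam}M]$. In the limit,
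$$\int_{\{y'\notin\overline B(y_0,2r)\}}|d_{x_1}(x')-d_{x_2}(x')-c_r|\,d\pi_\infty\le\frac1r\int_{B(y_0,2r)}\lambda\,d\mu\lesssim\|\lambda\|_{L^2(B(y_0,2r))}.$$
Letting $r\to0$ shows that $d_{x_1}(x')-d_{x_2}(x')$ is constant $\pi_\infty$-almost everywhere on $\{y'\ne y_0\}$. This set has positive mass because $\nu'_\infty$ is centered. That contradicts Lemma A.2(i).

**Step 2: the limit map.** Put
$$\omega(y,r):=\|\lambda\|_{L^2(B(y,2r))}+\nu'_\infty(\overline B(y,2r)).$$
By Step 1, $\omega(y,r)\to0$ uniformly in $y$ as $r\to0$. For small $r$, Lemma A.3(ii) gives
$$\limsup_n\sup_{y_1,y_2\in B(y,r)}[b^n_{y_1}-b^n_{y_2}]\lesssim\omega(y,r).\tag{3}$$

We claim that $\min_x[b^n_y-d_x]\to0$ for every $y$. Let $\Sigma=\operatorname{supp}(\nu_\infty+\nu'_\infty)$. If $y\in\Sigma$, Definition A.1 provides $y_n\to y$ with $\min_x\varepsilon_n(x,y_n)\to0$. The claim then follows from (2) and (3).

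If $y\notin\Sigma$, join it by a minimizing segment to a nearest point $\bar y\in\Sigma$. Outside any small disc about $\bar y$, this segment is covered by finitely many discs for which $\omega=0$. So (3) gives $[b^n_y-b^n_{\bar y}]\to0$, and the claim follows. By (3) and compactness, the convergence is uniform in $y$.

Let $F_n(y)$ attain the minimum. By (3) and Lemma A.2(ii), the maps $F_n$ are asymptotically equicontinuous. The Arzelà–Ascoli argument gives a subsequence converging uniformly to a continuous map $F$ with
$$\sup_y\,[b^n_y-d_{F(y)}]\to0,\qquad\operatorname{diam}F(B(y,r))\lesssim\omega(y,r).\tag{4}$$
By (2) and Lemma A.2(ii), uniformly in $(x,y)$,
$$d(x,F(y))\lesssim\varepsilon_n(x,y)+o(1).\tag{5}$$
In particular $x=F(y)$ on $\operatorname{supp}\pi_\infty$. Since $\mu$ has full support, $F$ is onto.

**Step 3: $F$ maps null sets to null sets.** We use a covering argument as in Malý and Martio (1995). Let $O$ be an open neighborhood of a null set. A Whitney covering of $O$ consists of arbitrarily small discs $B_i$ whose closed doubles lie in $O$ and have bounded overlap. By (4),
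$$\sum_i\big(\operatorname{diam}F(B_i)\big)^2\lesssim\int_O\lambda^2\,d\mu+\sup_i\nu'_\infty(\overline{2B_i}).$$
The right side can be made arbitrarily small.

**Step 4: $F\in H^1$ and $\|dF\|_{\rm op}\le\lambda$.** Let $k$ be bounded, with $\int k\,d\mu=0$ and $\|k\|_1\le1$. The functions $u_n(y)=\int b^n_y\,k\,d\mu$ satisfy $|\nabla u_n|\le\sqrt{\rho_n}$. By (4) they converge uniformly to $\int d_{F(y)}\,k\,d\mu$. This limit therefore lies in $H^1$ and has gradient at most $\lambda$.

Letting $k$ concentrate at two points gives the same conclusion for $\psi\circ F$, where $\psi=\frac12(d_{p_1}-d_{p_2})$ and $p_1,p_2$ are arbitrary.

If $p_1=\exp_x(-\ell\theta)$ and $p_2=\exp_x(\ell\theta)$, then $\psi$ is smooth near $x$ and $\nabla\psi(x)=\theta$. Two such functions form a chart, so $F\in H^1$. The chain rule for a countable dense set of pairs $(p_1,p_2)$ gives $\|dF\|_{\rm op}\le\lambda$ almost everywhere.

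**Step 5: $F$ is a Möbius map.** A continuous Sobolev map that sends null sets to null sets satisfies the area formula
$$\int u\,|J_F|\,d\mu=\int\sum_{y\in F^{-1}(x)}u(y)\,d\mu(x)$$
for measurable $u\ge0$ (Hajłasz, 1993). Since $F$ is onto,
$$1\le\int\#F^{-1}(x)\,d\mu(x)=\int|J_F|\,d\mu\le\int\|dF\|_{\rm op}^2\,d\mu\le\int\lambda^2d\mu\le1 .$$
So almost every point has exactly one preimage, and $|J_F|=\|dF\|_{\rm op}^2=\lambda^2$ almost everywhere.

Approximating $F$ uniformly and in $H^1$ by smooth maps gives $\int\varphi(F)J_F\,d\mu=\deg F\int\varphi\,d\mu$ for continuous $\varphi$. By the area formula, $\operatorname{sgn}J_F(F^{-1}(x))=\deg F$ for almost every $x$. Hence $J_F$ does not change sign.

It follows that $F$ is weakly holomorphic or weakly antiholomorphic. By Weyl's lemma and the count of preimages, $F$ is a Möbius map.

**Step 6: centering the area.** Since $\|\lambda\|_2=1$, the convergence $\sqrt{\rho_n}\to\lambda$ is strong. Thus $\nu_\infty=|J_F|\mu=(F^{-1})_\#\mu$.

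In the present coordinates, $\Phi_{N_n}$ is a Möbius map that centers $\nu_n$. By (M2), a subsequence converges to a Möbius map $\Theta$ that centers $\nu_\infty$. By (M1), $R:=F\Theta^{-1}$ lies in $O(3)$. Both conclusions follow, the second from (5). ∎

## C The Eikonal Defect

### C.1 The Basic Identities

Fix a matching and a conformal identification of $N$ with $\mathbb S^2$. Put
$$w_y(p)=w(y,p):=b(y,p)-d(y,p),\qquad\tilde w(y,\theta,t):=w(y,\exp_yt\theta).$$
We write $\nabla w$ for the gradient in the first argument, evaluated at $(y,\exp_yt\theta)$. The symbol $\oint$ denotes the average over unit vectors $\theta\in T_yM$.

Fix a smooth $\chi\ge0$ supported in $(\ell,2\ell)$ with $\int\chi=1$. Define the *displacement* $V$ and the *remainder* $E$ by
$$c(y)=\oint\!\!\int\tilde w\,\chi\,dt,\qquad V(y)=-2\oint\!\!\int\tilde w\,\theta\,\chi\,dt,$$
$$e=\tilde w-c+\langle V,\theta\rangle,\qquad E(y)=\oint\!\!\int_\ell^{2\ell}|e|\,dt .$$
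Define the *defect* and its averages by
$$q(y,\theta)=\int\big(\rho(y)-1+2\langle\theta,\nabla w\rangle\big)\chi\,dt,\qquad Q(y)=\oint q,\qquad m=\int Q\,d\mu .$$

**Lemma C.1.**

*(a) For all $x,y$,*
$$|V(y)|+E(y)\lesssim[w_y],\qquad |V(y)-(x-y)|+E(y)\lesssim\varepsilon(x,y)+|x-y|^2 .$$

*(b) $V\in H^1$, and almost everywhere $q\ge(\sqrt\rho-1)^2$ and $|\nabla V|\lesssim\sqrt Q+[w_y]$.*

*(c) For every smooth function $\varphi$,*
$$\Big|\int\varphi Q\,d\mu-\int\varphi\,d(\nu-\mu)-\int d\varphi(V)\,d\mu\Big|\lesssim\int(|\varphi|+|\nabla\varphi|)E\,d\mu .$$
*In particular, $m\lesssim\|E\|_1$.*

*(d) For every trace-free symmetric 2-tensor $S\in W^{1,4}$,*
$$\Big|\int\langle\operatorname{div}S,V\rangle\,d\mu\Big|\lesssim\int|S|\,Q\,d\mu+\|S\|_{H^1}\|E\|_2 .$$

*Proof.* (a) The map $\tilde w\mapsto(V,e)$ is linear and bounded in $L^1$. It kills constants and sends $-\langle v,\theta\rangle$ to $(v,0)$. This gives the first bound. For the second, write $w_y=(b_y-d_x)+(d_x-d_y)$ and use (1) and (2).

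(b) Since $\nabla_yd=-\theta$, we have $\nabla w=\nabla b+\theta$. By (2),
$$\rho-1+2\langle\theta,\nabla w\rangle=\rho+1+2\langle\theta,\nabla b\rangle\ge\max\big\{(\sqrt\rho-1)^2,\ |\nabla w|^2\big\}.$$
This expression is also at most $(\sqrt\rho+1)^2$, so $m$ is finite.

Next, $V(y)=\int w(y,p)k(y,p)\,d\mu(p)$ for a smooth $\mathbb R^3$-valued kernel $k$ with mean zero in $p$. When a derivative falls on $w$, the resulting term is $\lesssim\oint\int|\nabla w|\chi\,dt\le\sqrt Q$. When it falls on $k$, the term is $\lesssim[w_y]$, because $\nabla_yk$ also has mean zero.

(c, d) Let $X$ generate the geodesic flow on the unit tangent bundle of $M$. This flow preserves $d\mu\,d\theta$. For smooth $w$, differentiation along a geodesic gives $\langle\theta,\nabla w\rangle=X\tilde w-\partial_t\tilde w$. Integrating by parts against a smooth function $A(y,\theta)$ yields
$$\int\!\!\oint Aq\,d\mu=\int\!\!\oint A(\rho-1)\,d\mu-2\int\!\!\oint\!\!\int(\chi\,XA-\chi'A)\,\tilde w\,dt\,d\mu .$$
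Both sides are continuous for the norm of $L^2(M_p;H^1(M_y))$, in which smooth functions are dense. So the identity holds for our $w$.

Suppose that $A$ is even in $\theta$, and insert $\tilde w=c-\langle V,\theta\rangle+e$. Since $XA$ is odd and $\int\chi'=0$,
$$\int\!\!\oint Aq\,d\mu=\int\!\!\oint\big(A(\rho-1)+2\,XA\,\langle V,\theta\rangle\big)\,d\mu+O\Big(\int E\,\sup_\theta(|A|+|XA|)\,d\mu\Big).$$

For $A=\varphi(y)$, we have $2\oint XA\,\langle V,\theta\rangle=d\varphi(V)$, which gives (c). Taking $\varphi=1$ and using the **equality of areas** gives $m\lesssim\|E\|_1$.

For $A=S(\theta,\theta)$, we have $\oint A=0$ and $XA=(\nabla_\theta S)(\theta,\theta)$. The formula
$$\oint\theta_i\theta_j\theta_k\theta_l=\tfrac18(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$$
gives $2\oint XA\,\langle V,\theta\rangle=\frac12\langle\operatorname{div}S,V\rangle$. Since $q\ge0$, this proves (d) for smooth $S$. The general case follows by density and the embedding $W^{1,4}\subset C^0$. ∎

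Part (b) gives $\mathrm{Hel}^2(\mu,\nu)\le m$. Hence every bounded $u$ satisfies
$$\big|\|u\|_{L^2(\nu)}-\|u\|_2\big|+\Big|\int u\,d(\nu-\mu)\Big|\lesssim\sqrt m\,\|u\|_\infty.\tag{6}$$

### C.2 Conformal Vector Fields

Let $\mathcal LY$ be the trace-free symmetric part of $\nabla Y$. The kernel of $\mathcal L$ depends only on the conformal class. It is the space of Möbius fields
$$\mathcal K=\{y\mapsto a-(a\cdot y)y+a'\times y:\ a,a'\in\mathbb R^3\}.$$
Write $Y^\perp$ for the component of $Y$ orthogonal to $\mathcal K$ in $L^2$.

The operator $\mathcal L^*\mathcal L=-\operatorname{div}\mathcal L$ is elliptic and self-adjoint, with kernel $\mathcal K$. By standard elliptic theory, for each $Y$ there is a trace-free symmetric tensor $S$ with
$$\operatorname{div}S=Y^\perp,\qquad\|S\|_{W^{1,p}}\lesssim\|Y\|_p\ \ (p=\tfrac43,2,4),\qquad\|S\|_{H^2}\lesssim\|Y\|_{H^1}.\tag{7}$$

If $Z\in\mathcal K$ satisfies $\int Z\,d\mu=0$ and $\int y\times Z\,d\mu=0$, then
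$$\int Z\cdot Z\,d\mu=\int Z\cdot(a+a'\times y)\,d\mu=0.$$
Since $\mathcal K$ is finite-dimensional, it follows that
$$\|V-V^\perp\|_\infty\lesssim\Big|\int V\,d\mu\Big|+\Big|\int y\times V\,d\mu\Big|+\|V^\perp\|_1 .\tag{8}$$

## D Proofs of the Stability Theorems

The left sides in Theorems 3.1 and 3.2 are bounded, so it suffices to treat small distortion.

### D.1 Proof of Theorem 3.1

Choose $R\in O(3)$ minimizing $\int|x-R\Phi_N(y)|^2d\pi$, and identify $N$ with $\mathbb S^2$ through $R\Phi_N$. Centering and minimality give
$$\int(x-y)\,d\pi=0,\qquad\int y\times x\,d\pi=0.\tag{9}$$
Take any $\delta>0$ with $\delta\ge\mathrm{dis}(\pi)$, and put
$$s:=\delta+\|x-y\|_{L^2(\pi)},\qquad\beta:=\delta+s^{3/2},\qquad\gamma:=\sqrt{\beta s}.$$
Since $\pi\{\varepsilon>\sqrt\delta\}\le\delta$, Proposition B.1 shows that $s\to0$ as $\delta\to0$, uniformly in $N$ and $\pi$. We may therefore assume that $s$ is small. Note that $\beta\lesssim\gamma\lesssim s$. We will prove that $\|x-y\|_{L^2(\pi)}\lesssim\gamma$.

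**Step 1: a uniform bound.** Let $r=K\sqrt s$. Chebyshev's inequality gives
$$\pi\{d(x,y)\ge r/2\}\lesssim s^2/r^2=r^2/K^4.$$
Fix $K$ large, depending only on $M$. Then every $y_0$ satisfies
$$r^2\lesssim\nu(B(y_0,r))\le\nu(B(y_0,2r))\lesssim r^2 .$$

The lower bound provides $(x_1,y_1)$ with $y_1\in B(y_0,r)$ and $\varepsilon(x_1,y_1)+d(x_1,y_1)\lesssim s/r$. The upper bound gives $L\lesssim r$ in Lemma A.3. Therefore
$$[w_{y_0}]\le[b_{y_0}-b_{y_1}]+[b_{y_1}-d_{x_1}]+d(x_1,y_0)\lesssim\sqrt s .$$
By (2) and Lemmas A.2(ii) and C.1(a), for all $x,y$,
$$[w_y]+|V(y)|+E(y)\lesssim\sqrt s,\qquad|x-y|\lesssim\varepsilon(x,y)+\sqrt s.\tag{10}$$
Thus $|x-y|^2\lesssim\varepsilon+\sqrt s\,|x-y|$, and Lemma C.1(a) gives
$$\|V(y)-(x-y)\|_{L^2(\pi)}+\|E\|_{L^2(\nu)}\lesssim\beta.\tag{11}$$

**Step 2: the total defect.** Lemma C.1(b) gives $\mu\{\rho<1/4\}\le4m$. By Lemma C.1(c), (10) and (11),
$$m\lesssim\|E\|_1\le4\int E\,d\nu+4m\|E\|_\infty\lesssim\beta+m\sqrt s .$$
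Since $s$ is small, $m\lesssim\beta$.

We also have $[w_y]\le\varepsilon(x,y)+d(x,y)$, so $y\mapsto[w_y]$ has norm $\lesssim s$ in $L^2(\nu)$. By (6) and (10), the same holds in $L^2(\mu)$. Applying (6) to $E$, and Lemma C.1(a, b) to $V$, we obtain
$$m\lesssim\beta,\qquad\|E\|_2\lesssim\gamma,\qquad\|V\|_{H^1}\lesssim\sqrt\beta+s\lesssim\sqrt\beta.\tag{12}$$

**Step 3: the localized defect.** Now let $r^2=s^2/\gamma$, so that $s\lesssim r^2\le1$. We claim that every $u\in H^2$ satisfies
$$\int|u|\,Q\,d\mu\lesssim\gamma\|u\|_{H^1}+r\beta\|u\|_{H^2}.\tag{13}$$

Normalize $\|u\|_{H^1}=1$, and put $\varphi=e^{r^2\Delta}|u|$, using the heat semigroup of $M$. The bound $\|e^{t\Delta}f\|_\infty\lesssim t^{-1/2}\|f\|_2$ for $t\le1$ gives
$$\|u-e^{r^2\Delta}u\|_\infty\le\int_0^{r^2}\|e^{t\Delta}\Delta u\|_\infty\,dt\lesssim r\|u\|_{H^2}.$$
Hence $|u|\le\varphi+Cr\|u\|_{H^2}$. Since $Q\ge0$ and $m\lesssim\beta$, it suffices to prove $\int\varphi Q\,d\mu\lesssim\gamma$.

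We have $\|\varphi\|_{H^k}\lesssim r^{1-k}$ for $1\le k\le4$. Agmon's inequality $\|f\|_\infty^2\lesssim\|f\|_2\|f\|_{H^2}$ and (6) then give
$$\|\nabla\varphi\|_\infty\lesssim r^{-1},\qquad\|\nabla^2\varphi\|_\infty\lesssim r^{-2},\qquad\|\nabla\varphi\|_{L^2(\nu)}\lesssim1+\sqrt m/r\lesssim1 .$$
By Taylor's formula and (11),
$$\int\varphi\,d(\nu-\mu)=\int(\varphi(y)-\varphi(x))\,d\pi=-\int d\varphi(V)\,d\nu+O(\beta+s^2/r^2).$$
Moreover,
$$\Big|\int d\varphi(V)\,d(\nu-\mu)\Big|\lesssim\|V\|_\infty\,\|\sqrt\rho-1\|_2\,\|(\sqrt\rho+1)\nabla\varphi\|_2\lesssim\sqrt{sm}\lesssim\gamma .$$
So the terms $\int\varphi\,d(\nu-\mu)$ and $\int d\varphi(V)\,d\mu$ in Lemma C.1(c) cancel up to $O(\gamma)$. Together with (12), this proves (13).

**Step 4: the displacement.** Apply (7) with $Y=V^\perp$. Use Lemma C.1(d), and apply (13) to the components of $S$ in the ambient coordinates of $\mathbb R^3$. With (12), this gives
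$$\|V^\perp\|_2^2=\int\langle\operatorname{div}S,V\rangle\,d\mu\lesssim\gamma\|V^\perp\|_2+r\beta^{3/2}.$$
Since $r\beta^{3/2}=s^{3/4}\beta^{5/4}\lesssim\gamma^2$, we get $\|V^\perp\|_2\lesssim\gamma$.

By (9) and (11), both $\int V\,d\nu$ and $\int y\times V\,d\nu$ are $O(\beta)$. By (6) and (10), the corresponding integrals against $\mu$ are $O(\gamma)$. Now (8) gives $\|V\|_2\lesssim\gamma$, and then (6) and (11) give $\|x-y\|_{L^2(\pi)}\lesssim\gamma$.

We have shown that
$$s\lesssim\delta+\sqrt{\delta s}+s^{5/4}.$$
Since $s$ is small, $s\lesssim\delta$. Finally, $\mathrm{Hel}^2(\mu,\nu)\le m\lesssim\beta\lesssim\delta$. Letting $\delta$ decrease to $\mathrm{dis}(\pi)$ completes the proof. ∎

### D.2 Proof of Theorem 3.2

**Step 1: reduction to a matching.** Enlarge $\mathcal C$ by allowing each coordinate to move by at most $\delta$. The distortion is then at most $5\delta$.

Partition $M$ and $N$ into finitely many Borel cells of diameter at most $\delta$. In each cell choose a point, together with a partner in the original correspondence. The cells of $N$ define a Borel map $T:N\to M$ with $(T(y),y)\in\mathcal C$. On each cell of $M$, let $\pi_p$ be normalized area on the $\delta$-ball about the chosen partner. Then $\pi=\mu(dp)\,\pi_p$ is concentrated on $\mathcal C$.

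Rename $5\delta$ as $\delta$. Then $\varepsilon\le\delta$ on $\mathcal C$, so $\pi$ is a $\delta$-matching.

Choose $R$ minimizing $\int|T(y)-R\Phi_N(y)|^2d\nu$, and identify $N$ with $\mathbb S^2$ through $R\Phi_N$. Then $\int y\times T(y)\,d\nu=0$. Put
$$\tau:=\sup_{\mathcal C}|x-y|,\qquad s:=\delta+\tau^2 .$$

We claim that $s\to0$ as $\delta\to0$, uniformly in $N$ and $\mathcal C$. Take a sequence with $\delta_n\to0$ and minimizers $R_n$. Along a subsequence, Proposition B.1 provides $R_0$ for which the supremum tends to zero. Minimality gives $\int|R_ny-R_0y|^2d\mu_{N_n}\to0$. Since $(R_0)_\#\mu_{N_n}\to\mu$, this forces $R_n\to R_0$, and the claim follows. We may therefore assume that $s$ is small.

**Step 2: an $L^1$ bound.** Every $y$ has a partner in $\mathcal C$. So Lemma C.1(a, c) gives
$$|V(y)-(x-y)|\lesssim s\ \text{ on }\mathcal C,\qquad\|V\|_\infty\lesssim\sqrt s,\qquad m\lesssim\|E\|_\infty\lesssim s.\tag{14}$$

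For a bounded field $Y$, take $S$ as in (7). We use the Gagliardo–Nirenberg inequality $\|S\|_\infty^2\lesssim\|S\|_4\|S\|_{W^{1,4}}$, the embedding $W^{1,4/3}\subset L^4$, and Hölder's inequality. They bound $\|S\|_\infty+\|S\|_{H^1}$ by $C(\|Y\|_{4/3}\|Y\|_4)^{1/2}$. Since $m\lesssim\|E\|_2$, Lemma C.1(d) gives
$$\Big|\int\langle V^\perp,Y\rangle\,d\mu\Big|\lesssim\|E\|_2\,\big(\|Y\|_{4/3}\|Y\|_4\big)^{1/2}.\tag{15}$$
In particular, $\|V^\perp\|_1\lesssim s$.

Both $\mu$ and $\nu$ are centered. Applying Lemma C.1(c) to the three coordinate functions therefore gives $|\int V\,d\mu|\lesssim s$. The choice of $R$, together with (14) and (6), gives $|\int y\times V\,d\mu|\lesssim s$. By (8),
$$\|V-V^\perp\|_\infty+\|V\|_1\lesssim s.\tag{16}$$

**Step 3: the uniform bound.** Since $\tau$ is small, Lemma C.1(a) gives $|x-y|\lesssim|V(y)|+\delta$ on $\mathcal C$. Hence $E\lesssim\delta+|V|^2$, and
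$$m\lesssim\|E\|_2\lesssim\delta+\big(\|V\|_\infty^3\|V\|_1\big)^{1/2}\lesssim\delta+s^{5/4}=:r^2 .$$
Note that $s\le r$.

Let $B=B(y_0,r)$. Apply (15) with $Y=\mu(B)^{-1}\mathbf 1_B\nabla\varphi$, where $\varphi$ runs over the coordinate functions. Together with (16), this shows that the average of $V$ over $B$ is $O(r)$.

We next bound the oscillation of $V$ on $B$. In Lemma A.3 we have $L\lesssim r+\sqrt m\lesssim r$. Also
$$\nu'(B(y_0,2r))\lesssim(r+\tau)^2\lesssim r,$$
because $\pi$ is concentrated on $\mathcal C$ and has first marginal $\mu$. If $(x_i,y_i)\in\mathcal C$ and $y_i\in B$, then Lemmas A.2(ii) and A.3(ii) give
$$d(x_1,x_2)\lesssim[b_{y_1}-b_{y_2}]+\delta\lesssim r.$$
By (14), $V$ oscillates by $O(r)$ on $B$.

Thus $\|V\|_\infty\lesssim r$, and so $\tau\lesssim r$. This says that $s\lesssim\delta+s^{5/4}$. Hence $s\lesssim\delta$ and $\tau\lesssim\sqrt\delta$.

Finally, $\mathrm{Hel}^2(\mu,\nu)\le m\lesssim\delta$. Lemma C.1(c) and Kantorovich duality give
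$$W_1(\mu,\nu)\lesssim m+\|V\|_1+\|E\|_1\lesssim\delta.\qquad∎$$

## E Alignment by LSSOT

**Lemma E.1.** *Let $\eta\in\mathcal P(\mathbb S^2)$ be absolutely continuous. Then*

*(i) $LSSOT_2(\mu,\eta)\lesssim W_2(\mu,\eta)$;*

*(ii) $\|\Pi_k(\mu-\eta)\|\le C_k\,LSSOT_2(\mu,\eta)$ for every $k\ge1$.*

*Proof.* (i) Fix $U$, and put $\alpha=P^U_\#\mu$ and $\alpha'=P^U_\#\eta$. The density of $\alpha$ is bounded below uniformly in $U$, so $q_\alpha$ is uniformly Lipschitz.

Let $F_\alpha,F_{\alpha'}$ be the generalized inverses of $q_\alpha,q_{\alpha'}$, and put $G=F_\alpha-F_{\alpha'}$. Let $\Omega$ be the region between the two quantile graphs, modulo the translation $(1,1)$. Computing its signed area in two ways gives
$$\int_0^1G=-\int_0^1(q_\alpha-q_{\alpha'})=0.$$
Also,
$$LCOT_2(\alpha,\alpha')^2\le2\int_\Omega|\zeta-q_\alpha(t)|\,d\zeta\,dt\lesssim2\int_\Omega|F_\alpha(\zeta)-t|\,d\zeta\,dt=\int_0^1G^2 .$$

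Let $\varphi$ be a periodic primitive of $G$, and let $G^*$ be the Hardy–Littlewood maximal function of $G$. Take a $W_2$-optimal plan $\kappa=\mu(dx)\,\kappa_x(dy)$ between $\mu$ and $\eta$, and put $D(x)=\int|x-y|\,\kappa_x(dy)$. Since $|P^Ux-P^Uy|\le2|x-y|/|U^Tx|$,
$$\int_0^1G^2=\int\big(\varphi(P^Uy)-\varphi(P^Ux)\big)\,d\kappa\lesssim\int\frac{G^*(P^Ux)\,D(x)}{|U^Tx|}\,d\mu(x)\lesssim\int_0^1G^*(\zeta)\,\mathcal RD(U,\zeta)\,d\zeta .$$
In the last step, $|U^Tx|$ cancels the Jacobian of spherical coordinates.

The maximal theorem and the Cauchy–Schwarz inequality give
$$\int_0^1G^2\lesssim\int_0^1\mathcal R(D^2)(U,\zeta)\,d\zeta.$$
By rotation invariance, the average of the right side over $U$ is a constant times $\int D^2\,dx$. This is $\lesssim W_2(\mu,\eta)^2$.

(ii) Regard $P^U(x)$ as a unit complex number, and put $e_U(x)=P^U(x)^k$. The two quantile functions define a coupling of $\alpha$ and $\alpha'$, so
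$$\Big|\int e_U\,d(\mu-\eta)\Big|\le2\pi k\,LCOT_2(\alpha,\alpha').$$
Identify $V_2(\mathbb R^3)$ with $SO(3)$, and let $U_0$ be the standard frame. Projection onto the degree-$k$ matrix coefficients and Schur orthogonality give
$$\int\Big|\int e_U\,d(\mu-\eta)\Big|^2d\sigma(U)\ge\frac{\|\Pi_ke_{U_0}\|^2\,\|\Pi_k(\mu-\eta)\|^2}{2k+1}.$$
Finally $\Pi_ke_{U_0}\ne0$, because $e_{U_0}$ has positive inner product with the harmonic $(x_1+ix_2)^k$. ∎

By (ii), an infimum equal to zero in Algorithm 1 is attained. So $R_*$ always exists.

**Proof of Theorem 3.3.** Let $\mathcal G=\{R\in O(3):R_\#\mu=\mu\}$. Its elements are conformal and preserve area, so they are isometries of $M$.

The stabilizers of $\sum_{k\le n}\Pi_k\mu$ form a decreasing sequence of closed subgroups of $O(3)$ with intersection $\mathcal G$. Such a sequence is eventually constant. Fix $\Pi=\sum_{k\le n}\Pi_k$ such that $\Pi\mu$ has stabilizer $\mathcal G$. The orbit map is then a smooth embedding of the compact manifold $O(3)/\mathcal G$, so
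$$\operatorname{dist}(R',\mathcal G)\lesssim\|\Pi(R'_\#\mu-\mu)\|\qquad\text{for all }R'\in O(3).\tag{17}$$

Let $\pi$ be any coupling, put $\delta=\mathrm{dis}(\pi)$, and take $R$ from Theorem 3.1. By Lemma E.1(i) and the choice of $R_*$, both $R_\#\mu_N$ and $(R_*)_\#\mu_N$ are within $O(\delta)$ of $\mu$ in LSSOT. Lemma E.1(ii) and the equivariance of $\Pi$ give
$$\|\Pi((R_*R^{-1})_\#\mu-\mu)\|\lesssim\delta.$$
By (17), there is $\iota\in\mathcal G$ with $|R_*-\iota R|\lesssim\delta$. Theorem 3.1 now gives
$$\|\iota x-T_*y\|_{L^2(\pi)}\lesssim\delta,$$
which is the second assertion.

The measure $(\iota\times\mathrm{id})_\#\pi$ is a competitor for the optimal plan $\pi_*$. Hence $\|x_*-T_*y\|_{L^2(\pi_*)}\lesssim\delta$. Glue $\pi$ and $\pi_*$ along $N$ to obtain a random triple $(x,x_*,y)$. Then $\|d(\iota x,x_*)\|_{L^2}\lesssim\delta$, and the triangle inequality gives
$$\mathrm{dis}(\pi_*)\le\mathrm{dis}(\pi)+2\|d(\iota x,x_*)\|_{L^2}\lesssim\mathrm{dis}(\pi).$$
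Taking the infimum over $\pi$ completes the proof. ∎
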